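\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{On a Short Proof of Posterior Consistency and Normality in Stochastic Differential Equations with Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB15} studied $n$ independent stochastic differential equations (SDE's) whose drifts are multiplied by Gaussian random effects. Their theorems state that the posterior distribution of the mean and variance of the effects is consistent and asymptotically normal, whether or not the equations share their initial values and time horizons.

In this article we obtain all of these theorems from one elementary inequality, a quadratic lower bound for the Kullback--Leibler divergence of a single path. The proof uses no tests, sieves or general theorems on posterior distributions. It also removes an exponential moment assumption, and gives asymptotic normality almost surely and in total variation.
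\end{abstract}

\section{Introduction}
\label{sec:intro}

When many individuals are followed over time, an SDE can describe the fluctuations of each individual, while a random effect in its drift describes how the individuals differ. \citet{Delattre20} surveys the asymptotic theory of such models. We consider the model of \citet{DGS13}: for $i=1,\ldots,n$,
\begin{equation}
dX_i(t)=\phi_i\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,
\label{eq:sde}
\end{equation}
and the path $X_i$ is observed on $[0,T_i]$. The functions $b,\sigma$ and the pairs $(x^i,T_i)$ are known. The Brownian motions $W_i$ and the effects $\phi_i\sim N(\mu,\omega^2)$ are all independent, and $\theta=(\mu,\omega^2)$ is the unknown parameter. We speak of the iid set-up when $(x^i,T_i)$ does not depend on $i$, and of the non-iid set-up in general. Put
\[
U_i=\int_0^{T_i}\frac{b(X_i(t))}{\sigma^2(X_i(t))}\,dX_i(t),\qquad
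V_i=\int_0^{T_i}\frac{b^2(X_i(t))}{\sigma^2(X_i(t))}\,dt,
\]
with $0/0=0$ should $b$ and $\sigma$ have common zeros. We keep the following standing assumptions of \citet{MB15}.
\begin{itemize}
\item[(H1)] $b$ and $\sigma$ are continuously differentiable and grow at most linearly.
\item[(H2)] For each $i$ and each value of $\phi_i$, $V_i<\infty$ almost surely.
\item[(H3)] The parameter space $\Omega\subset\R\times(0,\infty)$ is compact and contains the true value $\theta_0=(\mu_0,\omega_0^2)$.
\end{itemize}
Integrating the Girsanov density $\exp(\varphi U_i-\varphi^2V_i/2)$ over $\varphi\sim N(\mu,\omega^2)$ gives the likelihood of \citet{DGS13}: for every $\theta\in\R\times(0,\infty)$, the path $X_i$ has the density
\begin{equation}
f_i(X_i|\theta)=\frac{1}{\sqrt{1+\omega^2V_i}}
\exp\left\{\frac{\omega^2U_i^2+2\mu U_i-\mu^2V_i}{2(1+\omega^2V_i)}\right\}
\label{eq:lik}
\end{equation}
with respect to a measure that does not depend on $\theta$. This formula is the only result on random effects models that our proofs quote. A prior distribution $\pi$ on $\Omega$ leads to the posterior
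\begin{equation}
\pi_n(A)=\frac{\int_Ae^{\ell_n}\,d\pi}{\int_\Omega e^{\ell_n}\,d\pi},
\qquad\text{where}\quad \ell_n=\sum_{i=1}^n\lambda_i,\quad
\lambda_i(\theta)=\log\frac{f_i(X_i|\theta)}{f_i(X_i|\theta_0)}.
\label{eq:post}
\end{equation}

\citet{DGS13} prove consistency and asymptotic normality of the maximum likelihood estimator in the iid set-up. They assume that $(U_1,V_1)$ has a continuous density which is positive on some ball, and that the Fisher information is invertible; \citet{GSD17} do likewise in higher dimensions. \citet{MB16} treat the non-iid set-up by means of a theorem on the continuity of moments in $(x^i,T_i)$.

The Bayesian results are Theorems 2, 4, 6 and 7 of \citet{MB15}, numbered as in the arXiv version. Their proofs draw on the identifiability result of \citet{DGS13} and on this continuity theorem, and check the hypotheses of three theorems of \citet{Schervish95} and one of \citet{CS07}. The longest step is non-iid consistency. It requires likelihood ratio tests with exponentially small errors, for which an exponential moment of $U_i^2$ is assumed. \citet{MB20} take the same route for normal mixtures.

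The passage from a well-behaved log-likelihood to its posterior is classical. For that part we follow the ideas of \citet{Wald49}, \citet{Schwartz65} and \citet{Walker69}, arguing along a fixed data sequence as \citet{Miller21} does. General theorems such as Miller's, however, take as hypotheses that $\ell_n/n$ has a limit, that the limit has a unique maximum, and that its Hessian there is non-singular. In the present model these are the difficult points, since the law of $(U_i,V_i)$ is unknown and changes with $i$.

Our observation is that the Kullback--Leibler divergence can be bounded below without any knowledge of that law. Once the denominator of $\lambda_i$ is cleared, its expectation follows from the mere fact that the score has mean zero. The resulting bound, Lemma \ref{lem:kl}, appears to be new. It gives uniqueness of the maximum and non-singularity together, and it makes the existence of a limit irrelevant.

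In Section \ref{sec:general} we prove the bound and deduce consistency and asymptotic normality under a single condition on the $V_i$. In Section \ref{sec:setups} we verify that condition in the iid and non-iid set-ups. Section \ref{sec:summary} contains concluding remarks. Throughout, $E$, $P$ and ``almost surely'' refer to $\theta_0$, and $B(\rho)=\{\theta\in\Omega:\|\theta-\theta_0\|<\rho\}$. Primes denote derivatives in $\theta$, and $C$ denotes finite constants that do not depend on $i$, $n$ or $\theta$.

\section{Consistency and asymptotic normality of the posterior for independent SDE's}
\label{sec:general}

We assume (H1)--(H3) and fix a compact rectangle $Q\subset\R\times(0,\infty)$ whose interior contains $\Omega$.

\subsection{Regularity of the log-likelihood}
\label{subsec:reg}

Following \citet{DGS13}, we work with
\[
G_i=\frac{U_i-\mu_0V_i}{1+\omega_0^2V_i},\qquad
J_i=\frac{V_i}{1+\omega_0^2V_i}\in[0,\omega_0^{-2}].
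\]
The moment bound (\ref{eq:mom}) and the identities (\ref{eq:score}) below go back to their paper; we include the short proofs.

Drop the index $i$ for the moment, and write
\[
a=\mu-\mu_0,\qquad s=\omega^2-\omega_0^2,\qquad w=1+sJ=\frac{1+\omega^2V}{1+\omega_0^2V}.
\]
Since $w$ lies between $1$ and $\omega^2/\omega_0^2$, there is a constant $M\geq1$ such that $1/M\leq w\leq M$ for $\theta\in Q$. For $V>0$ the exponent in (\ref{eq:lik}) equals $U^2/(2V)-(G-aJ)^2/(2Jw)$. Subtracting its value at $\theta_0$ gives
\begin{equation}
2\lambda(\theta)=-\log w+\frac{sG^2+2aG-a^2J}{w},
\label{eq:lambda}
\end{equation}
and this extends to $V=0$ by continuity.

As $e^{\lambda(\theta)}$ is a ratio of positive densities, $Ee^{\lambda(\theta)}=1$. Taking $s=0$ and $a=\pm1$, we get $Ee^{\pm G}\leq\exp\{1/(2\omega_0^2)\}$, so that
\begin{equation}
EG^4\leq C.
\label{eq:mom}
\end{equation}
By (\ref{eq:lambda}) and the bounds on $J$ and $w$,
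\begin{equation}
\text{$\lambda$ and its partial derivatives up to order three are bounded on $Q$ by $C(1+G^2)$.}
\label{eq:env}
\end{equation}
Hence the Kullback--Leibler divergence $\K_i(\theta)=-E\lambda_i(\theta)$ may be differentiated three times under the expectation, and these derivatives are bounded on $Q$ by $C$. Since $\K_i\geq0=\K_i(\theta_0)$, its gradient vanishes at $\theta_0$. By (\ref{eq:lambda}) this says that
\begin{equation}
EG=0,\qquad EG^2=EJ.
\label{eq:score}
\end{equation}

Now put $\bar\K_n=n^{-1}\sum_{i\leq n}\K_i$ and
\[
D_n=\frac{\ell_n}{n}+\bar\K_n=\frac1n\sum_{i=1}^n(\lambda_i-E\lambda_i).
\]
By (\ref{eq:mom}) and (\ref{eq:env}), Kolmogorov's strong law for independent variables with bounded variances applies. Thus, almost surely, $D_n$ and $D_n''$ tend to zero at every rational point of $Q$, and $n^{-1}\sum_{i\leq n}G_i^2\leq C$ for large $n$. By (\ref{eq:env}), the derivatives of $\ell_n/n$ up to order three are then bounded on $Q$ by $C$ for large $n$. So $D_n$ and $D_n''$ are Lipschitz on $Q$ uniformly in $n$, and convergence on a dense set yields
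\begin{equation}
D_n\to0\quad\text{and}\quad D_n''\to0\quad\text{uniformly on }Q.
\label{eq:ulln}
\end{equation}
In Sections \ref{subsec:cons} and \ref{subsec:norm} we fix a data sequence in this event of probability one.

\subsection{A lower bound for the Kullback--Leibler divergence}
\label{subsec:kl}

Let $\theta\in Q$. Multiply (\ref{eq:lambda}) by $w$ and take expectations. By (\ref{eq:score}) the term $2aG$ drops out, and $sG^2$ may be replaced by $sJ=w-1$. Thus
\begin{equation}
-2E(w\lambda)=a^2EJ+E(w\log w-w+1).
\label{eq:key}
\end{equation}
The function $w\log w-w+1$ and its derivative vanish at $w=1$, and its second derivative is at least $1/M$ on $(0,M]$. It is therefore at least $(w-1)^2/(2M)$ there. With $\eta=1/(8M)$, this gives
\begin{equation}
-E(w\lambda)\geq\tfrac12a^2EJ+2\eta s^2EJ^2.
\label{eq:w}
\end{equation}

To remove the weight $w$, we use the complementary weight $r=1+\eta-\eta w=1-\eta sJ$, which is positive. The tangent line inequality $e^\lambda\geq r(1+\lambda-\log r)$, familiar from variational formulas for entropy, combines with $\log r\leq r-1$ to give
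\[
r\lambda\leq e^\lambda-1+(r-1)^2.
\]
Since $Ee^\lambda=1$, it follows that
\begin{equation}
-E(r\lambda)\geq-\eta^2s^2EJ^2.
\label{eq:r}
\end{equation}
Add $\eta$ times (\ref{eq:w}) to (\ref{eq:r}). As $\eta w+r=1+\eta$, the result is
\[
-(1+\eta)E\lambda\geq\tfrac12\eta a^2EJ+\eta^2s^2EJ^2.
\]
Finally $J\geq\omega_0^2J^2$, and we have proved the following.

\begin{lemma}
\label{lem:kl}
There is a constant $c>0$, depending only on $Q$ and $\theta_0$, such that
\[
\K_i(\theta)\geq c\,E(J_i^2)\,\|\theta-\theta_0\|^2\qquad\text{for all $i$ and all $\theta\in Q$.}
\]
\end{lemma}

Accordingly, the one condition that we need on the sequence of equations is
\begin{itemize}
\item[(N)] $\displaystyle\liminf_{n\to\infty}\frac1n\sum_{i=1}^nEJ_i^2>0$.
\end{itemize}
Under (N) there is $\kappa>0$ such that, for all large $n$,
\begin{equation}
\bar\K_n(\theta)\geq\kappa\|\theta-\theta_0\|^2\qquad(\theta\in Q).
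\label{eq:quad}
\end{equation}

\subsection{Consistency of the posterior distribution}
\label{subsec:cons}

Assume (N) and let $\rho>0$. The functions $\bar\K_n$ vanish at $\theta_0$ and are uniformly Lipschitz, so we can choose $\rho_1>0$ with $\bar\K_n\leq\kappa\rho^2/4$ on $B(\rho_1)$ for all $n$. For large $n$ we have $|D_n|\leq\kappa\rho^2/4$ on $Q$. Then $\ell_n=n(D_n-\bar\K_n)$ satisfies
\begin{equation}
\ell_n\leq-\tfrac34n\kappa\rho^2\ \text{ on }\Omega\setminus B(\rho),\qquad
\ell_n\geq-\tfrac12n\kappa\rho^2\ \text{ on }B(\rho_1).
\label{eq:sep}
\end{equation}
Using the first bound in the numerator of (\ref{eq:post}) and the second in the denominator, we obtain
\[
\pi_n(\Omega\setminus B(\rho))\leq\frac{e^{-n\kappa\rho^2/4}}{\pi(B(\rho_1))}.
\]
We record the conclusion as a theorem.

\begin{theorem}
\label{thm:cons}
Assume (H1)--(H3) and (N), and let $\pi(B(\rho))>0$ for every $\rho>0$. Then, almost surely, $\pi_n(B(\rho))\to1$ exponentially fast for every $\rho>0$.
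\end{theorem}

\subsection{Asymptotic normality of the posterior distribution}
\label{subsec:norm}

Assume (N), let $\theta_0$ be interior to $\Omega$, and let $\pi$ have a Lebesgue density $h$ that is positive and continuous at $\theta_0$. Let $\hat\theta_n$ maximize $\ell_n$ over $\Omega$. Since $\ell_n(\hat\theta_n)\geq\ell_n(\theta_0)=0$, the first bound in (\ref{eq:sep}) shows that $\hat\theta_n\to\theta_0$. In particular, $\ell_n'(\hat\theta_n)=0$ for large $n$.

Equality holds in (\ref{eq:quad}) at $\theta_0$, so $\bar\K_n''(\theta_0)\geq2\kappa I$ in the sense of quadratic forms, $I$ being the identity matrix. By (\ref{eq:ulln}) and the bounds on second and third derivatives, there is a disc $N\subset\Omega$ centred at $\theta_0$ such that, for large $n$,
\begin{equation}
\kappa nI\leq-\ell_n''(\theta)\leq CnI\qquad(\theta\in N).
\label{eq:hess}
\end{equation}
We take $N$ so small that $h$ is bounded on it. For large $n$ and $z\in\R^2$, define
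\[
\Sigma_n=\{-\ell_n''(\hat\theta_n)\}^{-1},\qquad \theta_n(z)=\hat\theta_n+\Sigma_n^{1/2}z.
\]
By (\ref{eq:hess}), the eigenvalues of $\Sigma_n$ lie between $1/(Cn)$ and $1/(\kappa n)$. If $\theta_n(z)\in N$, then Taylor's formula at $\hat\theta_n$, with remainders of order three and two respectively, gives
\begin{align}
\ell_n(\theta_n(z))-\ell_n(\hat\theta_n)&=-\tfrac12\|z\|^2+O\bigl(n^{-1/2}\|z\|^3\bigr),\label{eq:t3}\\
\ell_n(\theta_n(z))-\ell_n(\hat\theta_n)&\leq-\kappa\|z\|^2/(2C).\label{eq:t2}
\end{align}

Put $q_n(z)=h(\theta_n(z))\exp\{\ell_n(\theta_n(z))-\ell_n(\hat\theta_n)\}$ if $\theta_n(z)\in N$, and $q_n(z)=0$ otherwise. Uniformly for $z$ in compact sets, $\theta_n(z)\to\theta_0$, and so $q_n(z)\to h(\theta_0)e^{-\|z\|^2/2}$ by (\ref{eq:t3}). By (\ref{eq:t2}) and dominated convergence, the integrals over $\R^2$ converge too. Hence $q_n/\int q_n$ tends to the standard bivariate normal density, uniformly on compact sets.

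Wherever $\theta_n(z)\in N$, the posterior density of $\Sigma_n^{-1/2}(\theta-\hat\theta_n)$ equals $\pi_n(N)\,q_n(z)/\int q_n$. Moreover $\pi_n(N)\to1$ by Theorem \ref{thm:cons}. This proves the first limit below, and the second follows from it by Scheff\'e's lemma.

\begin{theorem}
\label{thm:norm}
Assume (H1)--(H3) and (N). Let $\theta_0$ be interior to $\Omega$, and let the prior have a density that is positive and continuous at $\theta_0$. Then, almost surely, $-\ell_n''(\hat\theta_n)$ is positive definite for large $n$, and the posterior density $p_n$ of $\Psi_n=\Sigma_n^{-1/2}(\theta-\hat\theta_n)$ satisfies
\begin{equation}
\sup_{z\in A}|p_n(z)-\xi(z)|\to0\ \text{ for every compact }A\subset\R^2,
\qquad\int_{\R^2}|p_n-\xi|\to0,
\label{eq:bvm}
\end{equation}
where $\xi$ is the standard bivariate normal density.
\end{theorem}

\section{Consistency and asymptotic normality in the iid and non-iid set-ups}
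\label{sec:setups}

We now deduce the four theorems of \citet{MB15}. For consistency they take a positive continuous prior density, which they use to conclude that
\begin{equation}
\pi(B(\rho))>0\qquad\text{for every }\rho>0.
\label{eq:support}
\end{equation}
It is implicit there that $\Omega$ has positive area in every neighbourhood of $\theta_0$; otherwise no posterior with a density could concentrate at $\theta_0$. We assume only (\ref{eq:support}). For normality they assert the first limit in (\ref{eq:bvm}) in probability, which follows from almost sure convergence.

The Fisher information of the $i$-th path at $\theta_0$ is the covariance matrix of the score $(G_i,(G_i^2-J_i)/2)$. By (\ref{eq:score}) its first diagonal entry is $EJ_i$. Therefore
\begin{equation}
\text{if this matrix is positive definite, then }EJ_i^2>0.
\label{eq:fisher}
\end{equation}

\subsection{Verification in the iid set-up}

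Here (N) says that $EJ_1^2>0$. For $\epsilon>0$ let $C_\epsilon=\{\theta\in\Omega:\K_1(\theta)<\epsilon\}$. An open set containing $C_\epsilon$ contains $\theta_0$, and hence some $B(\rho)$. If $EJ_1^2>0$, its posterior probability tends to one by Theorem \ref{thm:cons}. If $EJ_1^2=0$, then $J_1=G_1=0$ almost surely by (\ref{eq:score}). In that case $\K_1\equiv0$ and $C_\epsilon=\Omega$, so the probability equals one.

For normality, (\ref{eq:fisher}) allows us to apply Theorem \ref{thm:norm}. We thus obtain Theorems 2 and 4 of \citet{MB15} in the following form.

\begin{theorem}
\label{thm:iid}
In the iid set-up, assume (H1)--(H3).
\begin{itemize}
\item[(i)] If (\ref{eq:support}) holds, then $\pi_n(\mathcal N_0)\to1$ almost surely, for every $\epsilon>0$ and every open $\mathcal N_0\supseteq C_\epsilon$.
\item[(ii)] If $\theta_0$ is interior to $\Omega$, the Fisher information at $\theta_0$ is positive definite, and the prior has a density that is positive and continuous at $\theta_0$, then (\ref{eq:bvm}) holds almost surely.
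\end{itemize}
\end{theorem}

\subsection{Verification in the non-iid set-up}
\label{subsec:noniid}

\citet{MB15} take the pairs $(x^i,T_i)$ in a compact set and pass to a convergent subsequence, which they relabel. We give the index $i=\infty$ to a path of (\ref{eq:sde}) with the limiting initial value and horizon, and assume the following.
\begin{itemize}
\item[(H4)] $(x^i,T_i)$ converges to a finite limit $(x^\infty,T_\infty)$, and (H2) holds for $i=\infty$ as well.
\item[(H5)] The Fisher information of $X_\infty$ at $\theta_0$ is positive definite.
\end{itemize}
The convergence is their (H6$'$), and (H5) is part of their (H9$'$). Their growth condition (H8$'$) on $b^2/\sigma^2$ implies (H2) for all $i\leq\infty$, because the paths are continuous.

By (H5) and (\ref{eq:fisher}), $EJ_\infty^2>0$. So (N) will follow from
\begin{equation}
\liminf_{i\to\infty}EJ_i^2\geq EJ_\infty^2.
\label{eq:lsc}
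\end{equation}
By Fatou's lemma it is enough to prove this conditionally on a common value $\varphi$ of the random effects. Only the law of each path matters, so we may let all the $X_i$ solve (\ref{eq:sde}) with $\phi_i=\varphi$ and the same Brownian motion, on $[0,T]$ with $T=\sup_iT_i$.

We recall why solutions depend continuously on the initial value. Let $\tau$ be the first time at which $|X_i|\geq m$ or $|X_\infty|\geq m$. As $b$ and $\sigma$ are Lipschitz on $[-m,m]$, the inequalities of Doob and Gronwall give
\[
E\sup_{t\leq T\wedge\tau}|X_i(t)-X_\infty(t)|^2\leq C_{m,\varphi}|x^i-x^\infty|^2.
\]
Hence, for $0<\epsilon<1$,
\[
P\Bigl(\sup_{[0,T]}|X_i-X_\infty|>\epsilon\Bigr)\leq
P\Bigl(\sup_{[0,T]}|X_\infty|\geq m-1\Bigr)+C_{m,\varphi}\,\epsilon^{-2}|x^i-x^\infty|^2.
\]
Letting $i\to\infty$ and then $m\to\infty$ shows that $(X_i,T_i)\to(X_\infty,T_\infty)$ in probability in $C[0,T]\times[0,T]$.

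The function $b^2/\sigma^2$ is non-negative and lower semicontinuous. By Fatou's lemma, so is the map $(y,u)\mapsto\int_0^u(b^2/\sigma^2)(y(t))\,dt$, which sends $(X_i,T_i)$ to $V_i$. Since $J_i^2$ is a bounded, continuous and increasing function of $V_i$, the portmanteau theorem gives (\ref{eq:lsc}). Thus (N) holds, and Theorems \ref{thm:cons} and \ref{thm:norm} apply.

It remains to express consistency through the sets used by \citet{MB15},
\[
\Theta_\delta=\{\theta\in\Omega:\K(\theta,\theta_0)<\delta\},\qquad\text{where}\quad
\K(\theta,\theta_0)=E_\theta\lambda_\infty(\theta)
\]
and $E_\theta$ is the expectation under $\theta$. A measurable map cannot increase a Kullback--Leibler divergence \citep{KL51}. The path $X_\infty$ is a function of $(\phi_\infty,W_\infty)$, and only the law of $\phi_\infty$ depends on $\theta$. So $\K(\theta,\theta_0)$ is at most the divergence between the two normal laws:
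\[
\K(\theta,\theta_0)\leq\frac12\left\{\frac{(\mu-\mu_0)^2+\omega^2}{\omega_0^2}-1-\log\frac{\omega^2}{\omega_0^2}\right\}.
\]
The right side tends to zero as $\theta\to\theta_0$, so every $\Theta_\delta$ contains some $B(\rho)$. This gives Theorems 6 and 7 of \citet{MB15} in the following form.

\begin{theorem}
\label{thm:noniid}
In the non-iid set-up, assume (H1)--(H5).
\begin{itemize}
\item[(i)] If (\ref{eq:support}) holds, then $\pi_n(\Omega\setminus\Theta_\delta)\to0$ almost surely, for every $\delta>0$.
\item[(ii)] If $\theta_0$ is interior to $\Omega$ and the prior has a density that is positive and continuous at $\theta_0$, then (\ref{eq:bvm}) holds almost surely.
\end{itemize}
\end{theorem}

\section{Summary and discussion}
\label{sec:summary}

We have derived posterior consistency and asymptotic normality, in both set-ups, from the identity (\ref{eq:key}), the strong law of large numbers and Taylor's formula. Of the assumptions of \citet{MB15}, neither the continuity condition (H7$'$) on the random effects nor the exponential moment condition (H10$'$) was used, and (H8$'$) served only to make the $V_i$ finite. Compactness of $\Omega$, a hypothesis of each of their four theorems, has been retained.

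Lemma \ref{lem:kl} also shows that the usual non-degeneracy assumptions for this model are automatic. Unless $V_i=0$ almost surely, in which case the path carries no information, $\K_i$ vanishes only at $\theta_0$ and the information matrix $\K_i''(\theta_0)$ is positive definite. No density for $(U_i,V_i)$ is needed.

Finally, condition (N) does not require the pairs $(x^i,T_i)$ to converge. Suppose that they are bounded and that $P(V>0)>0$ at each of their limit points. Applying (\ref{eq:lsc}) along convergent subsequences gives $\liminf_iEJ_i^2>0$. Theorems \ref{thm:cons} and \ref{thm:norm} then hold for the posterior based on all the individuals, without passing to a subsequence.

\end{document}
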